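# The Trans-Dimensional Wang-Landau Algorithm: Polynomial Time for Planted Models Above the Spectral Scale, and a Separation from Fixed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Wang-Landau algorithm is usually justified by the good mixing of the flat-histogram chain that it learns. We show that it can converge in polynomial time when that chain is exponentially slow. The problem is to select $k$ out of $p$ variables from a noisy matrix with a planted $k\times k$ block of mean $\mu\le1$, where $k\le p/2$ and $\mu$ are known and $\mu k$ exceeds a large constant times $\sqrt p$. This includes planted cliques of size $C\sqrt p$. We use a ladder of tempered models of sizes $k,\dots,p$, with polynomially many swaps between changes of dimension. From every initial model, the algorithm learns all the normalizing constants and samples the posterior in polynomial time. For $k\le p/\log^4p$, no fixed weighting of the same ladder can do this. Either it gives the true model stretched-exponentially small stationary mass, or it needs stretched-exponential time to reach that model from a random $k$-subset. The positive result rests on a general convergence theorem that assumes no spectral gap.

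*Key words and phrases:* Adaptive MCMC, planted clique, sparse principal components, trans-dimensional MCMC, variable selection, Wang-Landau algorithm, weak Poincaré inequality.

## 1. Introduction

Flat-histogram sampling came to statistics from physics. Berg and Neuhaus (1992) re-weighted the pieces of a partitioned state space so that a Markov chain would visit them equally often. Wang and Landau (2001) found the weights during the run, by penalizing each piece whenever it is visited. Atchadé and Liu (2010) extended this Wang-Landau (WL) algorithm to general state spaces and proposed using it to flatten the model index in the reversible jump sampler of Green (1995). They supported the proposal with a simulation and left its efficiency as an open problem.

Consistency and limit theorems were developed by Liang, Liu and Carroll (2007), Jacob and Ryder (2014), and Fort et al. (2015). Fort et al. (2014) compared exit times with those of the unweighted chain in a three-state example, and Dai and Liu (2022) applied the algorithm to Bayes factors. The customary benchmark for an adaptive sampler is the limiting chain that it learns; see Andrieu and Atchadé (2007). Rapid mixing of non-adaptive samplers for variable selection is known for regression posteriors without serious local modes (Yang, Wainwright and Jordan (2016)).

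This paper shows that the trans-dimensional WL algorithm can be exponentially better than that benchmark, on a standard hard case for local samplers. A clique of size $C\sqrt p$ planted in a random graph on $p$ vertices can be found spectrally (Alon, Krivelevich and Sudakov (1998)). The Metropolis process of Jerrum (1992) nevertheless fails at size $p^a$ for every $a<1$ (Chen, Mossel and Zadik (2023)). Ben Arous, Wein and Zadik (2023) found similar barriers in sparse principal component analysis.

We prove three results.

1. The WL algorithm converges in polynomial time if adjacent models have bounded log-ratios and overlap, each model relaxes from warm starts, and one end of the ladder relaxes from every start (Theorem 4.1). Deep traps of small stationary mass are allowed.
2. These conditions hold for planted submatrices and cliques, down to a constant multiple of the spectral threshold (Theorem 4.2 and Corollary 4.1).
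3. For $k\le p/\log^4p$, every fixed weighting of the same ladder either neglects the true model or is trapped when started from a random small model (Theorem 4.3). This covers every prior on model size, and also the flat-histogram weights to which the algorithm converges.

The usefulness of oversized models is not our observation. Feige and Ron (2010) found cliques by pruning the whole graph, and Gamarnik and Zadik (2024) studied the overparametrized landscape. The closest work is that of Gheissari, Jagannath and Xu (2023). Their local dynamics recovers a clique of size $C\sqrt p$ from the full vertex set but fails from the empty set. Our guarantee holds from every start, and it concerns sampling and normalizing constants as well as recovery. Annealing under weak Poincaré inequalities was developed by Huang et al. (2025), and Lemma 6.2 follows Bauerschmidt, Bodineau and Dagallier (2023).

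Section 2 describes the algorithm and Section 3 the application. The results are in Section 4, their scope is discussed in Section 5, and the proofs are in Section 6.

## 2. The Wang-Landau Algorithm

For $i=1,\dots,d$, let $h_i$ be an unnormalized density on a space $\mathcal X_i$, and let $\pi_i$ be the corresponding probability measure. Let $\theta^*$ be the probability vector proportional to the normalizing constants. We call $i$ the *level*. For positive weights $\theta$, the measure $\pi_\theta$ on the disjoint union of the $\mathcal X_i$ has density proportional to $h_i(x)/\theta(i)$. The levels are equally likely under $\pi_{\theta^*}$.

For $|i-j|=1$, let $q_{ij}$ be a proposal kernel from $\mathcal X_i$ to $\mathcal X_j$, and put
$$R_{ij}(x,y)=\frac{\pi_j(dy)\,q_{ji}(y,dx)}{\pi_i(dx)\,q_{ij}(x,dy)}.$$
A *jump* from $(x,i)$ with weights $\theta$ chooses $j=i\pm1$ with equal probabilities. If $j$ is a level, it draws $y\sim q_{ij}(x,\cdot)$ and moves to $(y,j)$ with probability
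$$\min\Big\{1,\ R_{ij}(x,y)\frac{\theta^*(j)\,\theta(i)}{\theta^*(i)\,\theta(j)}\Big\}.\tag{2.1}$$
Otherwise it stays in place. The unknown constants cancel in (2.1). Finally, let $Q_i$ be a $\pi_i$-reversible kernel on $\mathcal X_i$.

**Algorithm 2.1.** *Given $(X_n,I_n)$, a probability vector $\theta_n$, and a step-size $\gamma_n\in(0,1]$ determined by $I_0,\dots,I_n$:*

(i) *make one jump with weights $\theta_n$, and call the result $(X',I_{n+1})$;*

(ii) *draw $X_{n+1}\sim Q_{I_{n+1}}(X',\cdot)$;*

(iii) *multiply $\theta_n(I_{n+1})$ by $e^{\gamma_n}$ and normalize to obtain $\theta_{n+1}$.*

Let $V_n(i)$ count the visits to level $i$ at times $1,\dots,n$. For $c\in(0,1)$, the histogram is *$c$-flat* if $|V_n(i)/n-1/d|\le c/d$ for all $i$. The flat-histogram version keeps its first step-size until the first time $\kappa_1$ at which this occurs. It then lowers the step-size, resets the histogram, and repeats. We also consider constant step-sizes.

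## 3. Application to Variable Selection

### 3.1. Planted submatrices and cliques

Let $K\subset[p]=\{1,\dots,p\}$ have size $k\le p/2$, and let $\mu\in(0,1]$. We observe a symmetric matrix with zero diagonal and entries
$$Y_{uv}=\mu\mathbf 1_{\{u,v\in K\}}+W_{uv},\qquad u<v.$$
The $W_{uv}$, $u<v$, are independent and satisfy $\mathrm Ee^{xW_{uv}}\le e^{x^2/2}$ for all real $x$. Write $e(S)=\sum_{u<v,\ u,v\in S}Y_{uv}$. In both examples below, $K$ has the uniform prior on $k$-subsets.

**Example 1.** With standard normal noise, this is the sparse spiked Wigner model with a binary spike. The posterior is proportional to $\exp\{\mu e(S)\}$.

**Example 2.** For the $\pm1$ adjacency matrix of a random graph with edge probability $1/2$ and a planted clique $K$, we have $\mu=1$ and $W=0$ inside $K$. The posterior is uniform on the $k$-cliques.

### 3.2. The sampler

We index the levels by model size $m=k,\dots,p$. Level $m$ consists of the $m$-subsets of $[p]$, with
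$$h_m(S)=\exp\{\beta_me(S)\}.$$
A jump proposes adding or deleting a uniformly chosen variable. The kernel $Q_m$ consists of $p^3$ lazy Metropolis swaps. Each swap does nothing with probability $1/2$, and otherwise proposes exchanging a uniform member of $S$ with a uniform non-member. The last level is the single model $[p]$.

Given parameters $A$ and $L$, put
$$t_m=\max(m-k,L),\qquad \Lambda_m=A\Big(\frac p{t_m}\Big)^{1/4},\qquad \beta_m=\frac{\Lambda_m}{\mu k}.$$
Throughout, $c_0$ is a small absolute constant, fixed in Section 6.3, and $C\ge10^3$ is a sufficiently large absolute constant.

**Definition 3.1.** The ladder is *admissible* if $C\le A\le c_0\mu k/\sqrt p$ and one of the following holds:

(a) $L=k$;

(b) $L=p$ and $A\ge C\log p$;

(c) $L<k$ and $\Lambda_k\le\Lambda_*:=\min(\mu^2k,\,10^3\log p)$.

Admissible ladders exist whenever
$$\mu k\ge (C/c_0)\sqrt p.\tag{3.1}$$
In case (b), all the levels have the same temperature. The *standard ladder* has $A=C$ and $L=\min\{k,\,p(C/\Lambda_*)^4\}$. Under (3.1), it is admissible of type (a) or (c).

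## 4. Theoretical Results

### 4.1. Convergence without a spectral gap

We return to the general setting and make three assumptions.

**(A1)** $|\log R_{ij}(x,y)|\le B$ for all adjacent $i,j$ and all possible proposals $x\to y$.

**(A2)** $\mathrm{Var}_{\pi_i}(Q_if)\le\eta^2$ for every $i$ and every measurable $f:\mathcal X_i\to[0,1]$.

**(A3)** $\|Q_d(x,\cdot)-\pi_d\|_{TV}\le\eta$ for all $x\in\mathcal X_d$.

Assumption (A2) permits sets of small mass that $Q_i$ never leaves. Define the overlap and the errors in adjacent weights by
$$\alpha=\frac12\min_{i<d}\iint\min(1,R_{i,i+1})\,d\pi_i\,dq_{i,i+1},\qquad s_n(i)=\log\frac{\theta_n(i)\,\theta^*(i+1)}{\theta_n(i+1)\,\theta^*(i)}.$$
Let $\tau$ be the first $n\ge1$ with $I_n=d$. The *equilibrated process* is Algorithm 2.1, except that for every $n\ge\tau$ the point $X_n$ is a fresh draw from $\pi_{I_n}$.

**Theorem 4.1.** *Fix any initial state and weights, an integer $T\ge1$, and $\delta\in(0,1)$. Put $\lambda=\log(8dT^2/\delta)$ and $b=\max\{1,B,\max_i|s_0(i)|\}$.*

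(i) *Assume* (A1) *and a constant step-size $\gamma$. With probability at least $1-\delta/2$,*
$$\max_{n\le T}\max_{i,j}|V_n(i)-V_n(j)|\le M:=\frac{5d(b+\lambda)}\gamma .$$
*On this event the histogram is $c$-flat at every $n\in[dM/c,\,T]$.*

(ii) *Assume* (A1–3). *For any step-size rule and any measurable set $E$, the law of $(I_n,\mathbf 1_E(X_n))_{n\le T}$ is within total variation distance $3Te^B\eta$ of its law under the equilibrated process.*

(iii) *Assume* (A1–3), *let $\varepsilon\in(0,1]$, and use a constant step-size $\gamma\le\alpha^2\varepsilon^2/(360d^2\lambda)$. With probability at least $1-\delta-3Te^B\eta$,*
$$\max_i\Big|\log\frac{\theta_n(i)}{\theta^*(i)}\Big|\le\varepsilon\qquad\text{whenever}\quad\frac{150d^2(b+\lambda)}{\gamma\varepsilon}\le n\le T.$$

**Proof.** See Section 6.1.

Part (i) bounds $\kappa_1$ with no mixing assumption. Since $\tau\le\kappa_1$, part (ii) says that under (A1–3), with $Te^B\eta$ small, burn-in is over by the first flat histogram.

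### 4.2. Polynomial time for planted models

"With high probability" refers to the data and means with probability tending to one as $p\to\infty$, uniformly over the permitted parameters.

**Theorem 4.2.** *There are absolute constants $a_1,a$ such that, for every admissible ladder, the following hold with high probability.*

(i) (A1–3) *hold with $B\le p$, $e^B\eta\le e^{-\sqrt p/200}$, and $\alpha\ge p^{-a_1}$.*

(ii) *Take any initial model, any initial weights with $|\log\{\theta_0(m+1)/\theta_0(m)\}|\le p$, and the constant step-size $p^{-a}$. Fix any set $E$ of models. With probability $1-o(1)$ over the run, for all $m$ and all $p^{a+5}\le n\le\exp(p^{1/4})$,*
$$\Big|\log\frac{\theta_n(m)}{\theta^*(m)}\Big|\le\frac1p,\qquad \Big|\frac1{V_n(m)}\sum_{l=1}^n\mathbf 1_{\{I_l=m,\ X_l\in E\}}-\pi_m(E)\Big|\le\frac1p .$$

**Proof.** See Sections 6.2 and 6.3.

**Corollary 4.1.** *Assume* (3.1) *and use the standard ladder. In Examples 1 and 2, with high probability, $\pi_k$ is within $o(1)$ of the posterior in total variation. If $k\le p/\log^4p$, or in Example 2, then also $\pi_k(K)=1-o(1)$.*

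**Proof.** See Section 6.4.

The visits to level $k$ therefore sample the posterior in polynomial time. When $\mu^2k\le10^3\log p$ in Example 1, $\pi_k$ is exactly the posterior, so the result does not depend on concentration on a single model.

### 4.3. Fixed weights

The *frozen sampler* is Algorithm 2.1 without step (iii). Its weights may depend on $Y$ and $K$, but not on the initial model.

**Theorem 4.3.** *Let $k\le p/\log^4p$. Use either the standard ladder under* (3.1), *or an admissible ladder of type* (b) *with $A=C\log p$. Put $\ell=\lfloor k/\Lambda_k\rfloor$, so that $\ell\ge p^{3/8}$ for large $p$. With high probability, every weight vector $\theta$ satisfies at least one of the following.*

(i) $\pi_\theta(K)<e^{-\ell}$.

(ii) *The frozen sampler, started from a uniform $k$-subset, visits $K$ within its first $e^{\ell}$ jumps and swaps with probability $o(1)$, uniformly in $\theta$.*

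*In particular,* (ii) *holds for $\theta=\theta^*$.*

**Proof.** See Section 6.5.

## 5. Discussion and Open Problems

The separation comes from counting. A walker that has not found $K$ sees about $\binom pm$ models at level $m$. A walker that has found it sees about $\binom{p-k}{m-k}$. Weights that let the first walker climb keep the second away from level $k$. The WL algorithm uses the two sets of weights in succession, without being told that there are two.

The results have limits. The values of $k$ and $\mu$ are known, the oversized levels are tempered, and the constants and exponents are large. Theorem 4.3 concerns a start from a random small model. A user who knew to start from the full model could anneal downward instead.

Two questions remain. The first is whether one swap per jump suffices. Our proof uses many swaps to keep wrong weights from driving the sampler out of equilibrium. The second is how to treat unknown $k$. On a ladder extending to the empty model the walker can lose the signal, and we do not claim that the weights then converge in polynomial time.

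## 6. Proofs

### 6.1. Proof of Theorem 4.1

**Lemma 6.1.** *Under* (A1), *with probability at least $1-\delta/2$, we have $|s_n(i)|\le b+5\lambda$ for all $n\le T$ and $i<d$. This also holds for the equilibrated process.*

**Proof.** The variable $s_n(i)$ rises by at most one on a visit to $i$, falls on a visit to $i+1$, and is otherwise unchanged. Suppose $s_n(i)>b+\lambda$. By (2.1), a walker at $i$ moves to $i+1$ with probability $1/2$. A walker at $i+1$ moves to $i$ with probability at most $e^{-\lambda}$. Call the latter move, and its mirror image for negative $s_n(i)$, *exceptional*.

Suppose $s_n(i)>b+5\lambda$, and let $n'$ be the last earlier time with $s_{n'}(i)\le b+\lambda$. There are more than $\lceil2\lambda\rceil$ visits to $i$ in $(n',n]$. Unless an exceptional move occurs, none of the first $\lceil2\lambda\rceil$ is followed by a move to $i+1$. For fixed $n'$, this has probability at most $2^{-2\lambda}\le e^{-\lambda}$. A union bound over times, levels and signs gives $3dTe^{-\lambda}\le\delta/2$. ∎

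**Part (i).** We have $\gamma\{V_n(i)-V_n(i+1)\}=s_n(i)-s_0(i)$. Sum over adjacent levels and use Lemma 6.1.

**Part (ii).** Let $H_n$ be the process that uses fresh draws at the times in $[\tau,n]$ and the kernels $Q_i$ at all other times. Then $H_0$ is the algorithm and $H_T$ is the equilibrated process up to time $T$. The weights are functions of the past levels. To compare $H_n$ and $H_{n+1}$, it is therefore enough to compare the joint laws of the recorded past and $(I_{n+1},X_{n+1})$.

There is no difference on $\{\tau>n+1\}$, and (A3) bounds the conditional distance by $\eta$ on $\{\tau=n+1\}$. On $\{\tau\le n\}$, condition on $I_n$ and the record before time $n$. Then $X_n\sim\pi_{I_n}$.

The pair $(\mathbf 1_E(X_n),I_{n+1})$ takes at most six values. For each value, the sub-probability law of $X'$ has a density $f\le e^B$ with respect to $\pi_j$, $j=I_{n+1}$, by (A1). Reversibility shows that step (ii) turns this density into $Q_jf$. A fresh draw turns it into the constant $\pi_j(f)$. By (A2), their $L^1$ distance is at most $e^B\eta$. Each replacement thus costs at most $3e^B\eta$ in total variation.

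**Part (iii).** By (ii), we may work with the equilibrated process. Fix $i<d$ and observe the process at the times $n\ge\tau$ with $I_n\in\{i,i+1\}$. This edge-by-edge reduction is in the spirit of Tóth (1995). Record $s=s_n(i)$, and put $\sigma=1$ at level $i$ and $\sigma=-1$ at level $i+1$.

An excursion from the pair returns on the side from which it left. The record is therefore a Markov chain: $\sigma$ changes sign with probability $a_\sigma(s)$, and then $s'=s+\gamma\sigma'$. Here
$$a_+(s)=\frac12\iint\min(1,R_{i,i+1}e^s)\,d\pi_i\,dq_{i,i+1},\qquad a_-(s)=e^{-s}a_+(s).$$
If the record is finite, continue it with independent randomness.

The function $\rho=a_++a_-$ takes values in $[\alpha,1]$, and $\log\rho$ is 1-Lipschitz. Thus $g=1/\rho-1$ is bounded by $1/\alpha$ and is $(1/\alpha)$-Lipschitz. Put $\xi=s+\gamma g(s)\sigma$. Since $\mathrm E(\sigma'\mid\sigma,s)=(1-\rho)\sigma-\rho\tanh(s/2)$,
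$$\big|\mathrm E(\xi'-\xi\mid\sigma,s)+\gamma\tanh(s/2)\big|\le\frac{\gamma^2}\alpha,\qquad|\xi'-\xi|\le\frac{3\gamma}\alpha,\qquad|\xi-s|\le\frac\gamma\alpha .$$
Let $\varepsilon'=\varepsilon/d$, so that $\gamma/\alpha\le\varepsilon'/50$. When $\xi\ge\varepsilon'/2$, its drift is at most $-\gamma\varepsilon'/10$.

By the Azuma-Hoeffding inequality, the martingale part of $\xi$ increases by at least $\varepsilon'/4+u\gamma\varepsilon'/20$ over a given interval of length $u$ with probability at most
$$\exp\{-\alpha^2\varepsilon'^2/(360\gamma)\}\le e^{-\lambda}.$$
Exclude these events for both signs, all pairs of adjacent levels, and all intervals in $[0,T]$. This costs at most $\delta/4$. Also assume the event of Lemma 6.1.

Suppose that $s>\varepsilon'$ at a record index $l\ge l_0:=100(b+\lambda)/(\gamma\varepsilon')$. Consider the maximal interval ending at $l$ on which $\xi\ge\varepsilon'/2$. Either it starts at index zero, with $\xi\le5(b+\lambda)$, or it starts with $\xi\le0.56\,\varepsilon'$. It ends with $\xi>0.98\,\varepsilon'$. In both cases the drift bound forces an excluded martingale increment. The argument for $s<-\varepsilon'$ is symmetric.

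Finally, $V_\tau(i)\le M+1$ and $V_n(i)\ge n/d-M$. The record index at time $n$ is thus at least $n/d-2M-2$, which exceeds $l_0$ in the stated range. Hence $|s_n(i)|\le\varepsilon/d$ for all $i$. Both weight vectors sum to one, and (iii) follows. ∎

### 6.2. A weak Poincaré inequality

Write $S\sim S'$ if two sets of the same size differ by one swap. For a law $\nu$ on sets of a fixed size, put
$$\mathcal D_\nu(f)=\sum_{S\sim S'}\min\{\nu(S),\nu(S')\}\{f(S)-f(S')\}^2,$$
where the sum is over ordered pairs. We identify a set with its indicator vector $x$.

**Lemma 6.2.** *If $\nu(x)\propto\exp(x^\top\Gamma x/2+v^\top x)$ on sets of a fixed size and $0\preceq\Gamma\preceq I$, then $\mathrm{Var}_\nu f\le\mathcal D_\nu(f)$.*

**Proof.** First let $\Gamma=0$, and let the size be $u\ge1$. The walk that deletes a uniform element and then completes the set according to $\nu$ has spectral gap at least $1/u$ (Anari et al. (2019), applied to a weighted uniform matroid). Its stationary flow between neighbors is at most $\min\{\nu(S),\nu(S')\}/u$. Hence $\mathrm{Var}_\nu f\le\mathcal D_\nu(f)/2$.

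In this case the coordinates are also pairwise negatively correlated, by Newton's inequalities. The rows of their covariance matrix sum to zero and its diagonal is at most $1/4$. Therefore $\mathrm{Cov}(x)\preceq I/2$.

In general, $\nu$ is a mixture of the laws $\nu_\phi(x)\propto\exp\{(v+\Gamma^{1/2}\phi)^\top x\}$. The mixing density is proportional to $e^{-|\phi|^2/2}$ times the normalizing constant of $\nu_\phi$. Its negative logarithm has Hessian at least $I/2$. Moreover,
$$|\nabla_\phi\,\nu_\phi(f)|^2=|\Gamma^{1/2}\mathrm{Cov}_{\nu_\phi}(x,f)|^2\le\tfrac12\mathrm{Var}_{\nu_\phi}f.$$
The Poincaré inequality for strongly log-concave densities (Brascamp and Lieb (1976)) gives $\mathrm{Var}\{\nu_\phi(f)\}\le\mathrm E\,\mathrm{Var}_{\nu_\phi}f$. Consequently
$$\mathrm{Var}_\nu f\le2\,\mathrm E\,\mathrm{Var}_{\nu_\phi}f\le\mathrm E\,\mathcal D_{\nu_\phi}(f)\le\mathcal D_\nu(f),$$
where the last step uses the concavity of the minimum. ∎

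The next lemma uses the classical device of duplicating the system. It needs a spectral bound only on the set where two typical samples disagree. Let $Y_D$ denote the principal submatrix on $D$, and $\|\cdot\|$ the operator norm.

**Lemma 6.3.** *Let $G$ be a family of $m$-sets with $\beta_m\|Y_{S\triangle S'}\|\le1/4$ for all $S,S'\in G$. Then, for $0\le f\le1$,*
$$\mathrm{Var}_{\pi_m}(Q_mf)\le e^{-p/2}+\pi_m(G^c).$$

**Proof.** Drop the index $m$. Draw $S,S'$ independently from $\pi$, and condition on $S\cap S'$ and $D=S\triangle S'$. The indicator $x$ of $S\cap D$ has $|D|/2$ ones, and its law is proportional to $\exp(\beta x^\top Y_Dx+\text{linear terms})$.

If $\beta\|Y_D\|\le1/4$, Lemma 6.2 applies with $\Gamma=2\beta(Y_D+\|Y_D\|I)$. Also, $f(S)$ and $f(S')$ have the same conditional law, so their mean squared difference is at most four times their conditional variance. The remaining $D$ have probability at most $2\pi(G^c)$.

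Let $S^{uv}$ denote $S$ with the labels $u$ and $v$ exchanged. Since $\mathrm{Var}_\pi f=\frac12\mathrm E\{f(S)-f(S')\}^2$, we obtain
$$\mathrm{Var}_\pi f\le\pi(G^c)+2\sum_{S,S'}\ \sum_{u\in S\setminus S',\ v\in S'\setminus S}\min\{\pi(S)\pi(S'),\pi(S^{uv})\pi(S'^{uv})\}\{f(S)-f(S^{uv})\}^2 .$$
For fixed $S,u,v$, the sum of the minima over $S'$ is at most $\min\{\pi(S),\pi(S^{uv})\}$. Thus $\mathrm{Var}_\pi f\le\pi(G^c)+2\mathcal D_\pi(f)$.

The kernel $P$ of one lazy swap is positive semidefinite, and its Dirichlet form is at least $\mathcal D_\pi(f)/p^2$. Therefore
$$\mathrm{Var}_\pi(Pf)\le\mathrm{Var}_\pi f-\frac{\mathrm{Var}_\pi f-\pi(G^c)}{2p^2}.$$
Iterate $p^3$ times. ∎

### 6.3. Proof of Theorem 4.2

Write $w(D,F)=\mathbf 1_D^\top W\mathbf 1_F$ and $w(D)=w(D,D)/2$.

**Lemma 6.4.** *There is an absolute $C_0\ge1$ such that, with high probability, for every nonempty $D\subset[p]$ and for $F\in\{K,[p]\}$,*
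$$\|W_D\|\le C_0(p|D|)^{1/4},\qquad|w(D,F)|\le C_0|D|\sqrt{|F|\log(ep/|D|)}.$$

**Proof.** Fix $D$ of size $u$ and put $x^2=3u\log(ep/u)$. Outside an event of probability $O(e^{-x^2})$, we have $\|W_D\|=O(\sqrt u+x)$ (Vershynin (2018), Section 4.4) and $|w(D,F)|\le2x\sqrt{u|F|}$. There are at most $(ep/u)^u$ such sets. Take a union bound, and use $\log(ep)\le u\log(ep/u)\le2\sqrt{pu}$. ∎

We work on this event and set $c_0=1/(16C_0)$. Put
$$N=\min(k,L),\qquad r_m=\min\Big(\frac k{16\Lambda_m},\,t_m\Big),\qquad G_m=\{S:|S|=m,\ |K\setminus S|\le r_m\}.$$
Admissibility gives, for large $p$,
$$\beta_m\le c_0(pt_m)^{-1/4},\qquad\beta_m\le\mu,\qquad\beta_m^2k\le10^3\log p,\qquad r_m\Lambda_m\ge\frac N{16},\qquad N\ge\sqrt p.\tag{6.1}$$
Indeed, in cases (a) and (b), $t_m\ge k$ and $\beta_m\le k^{-1/2}\le\mu$. In case (c), the bound on $\Lambda_k$ gives the second and third inequalities, and also $L=p^{1-o(1)}$.

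**Lemma 6.5.** *With high probability, $\pi_m(G_m^c)\le2e^{-N/64}$ for all $m$.*

**Proof.** Drop the index $m$. Put $s=m-k$ and $z=\mu k/\sqrt m\ge C$, and let $j$ be an integer with $r<j\le k$. Below, $\zeta$ is a constant that can be made arbitrarily small by increasing $C$. We first check that
$$\log\frac{ep}{s+j}\le\zeta\Lambda,\qquad\log\frac{ek}j\le5\log\Lambda,\qquad\Lambda\le2z^2.\tag{6.2}$$

We have $\log(ep/t)\le4(p/t)^{1/4}\le4\Lambda/C$, which gives the first inequality if $s+j\ge t$. Otherwise $t=L$ and $j>k/(16\Lambda)$. It then follows from $\log(ep/k)\le4\Lambda_k/C$, which holds for all three types of ladder.

The second inequality follows from $k/j\le\max(16\Lambda,p/t)\le\Lambda^4$. For the third, use $\Lambda\le\mu^2k$ when $m\le2k$, and $\beta\le t^{-1/2}\le(2/m)^{1/2}$ when $m>2k$.

For $J\subset K$, define
$$Z(J,u)=\sum_{y\subset K^c,\ |y|=u}\exp\{\beta e((K\setminus J)\cup y)\}.$$
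If $|J|=j$, the $\pi_m$-probability that $K\setminus S=J$ is at most $Z(J,s+j)/Z(\emptyset,s)$. We compare both terms with $Z(J,s)$.

*Restoring the true variables.* At least $j(k-1)/2$ pairs in $K$ meet $J$. Jensen's inequality, under the Gibbs measure defining $Z(J,s)$, gives
$$Z(\emptyset,s)\ge Z(J,s)\exp\{\beta\mu j(k-1)/2+\beta\xi_J\}.$$
Here $\xi_J$ is a linear combination of the noise entries on pairs meeting $J$. Its coefficients lie in $[0,1]$, have sum at most $jm$, and depend only on the other entries. Thus
$$\Pr(\xi_J<-j\mu k/16)\le e^{-jz^2/512}.$$
By (6.2), there are at most $e^{jz^2/1024}$ choices of $J$, and $jz^2\ge N/32$. With high probability, therefore, $\beta\xi_J\ge-j\Lambda/16$ for all $m$ and all $J$ with $|J|>r_m$.

*Removing the extra variables.* Put $u=s+j$. We may assume $u\le p-k$. Fix $y\subset K^c$ of size $u$ and delete a uniform $j$-subset of $y$. The mean loss in $e((K\setminus J)\cup y)$ is at most
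$$\frac ju\{|w(y,K)|+|w(y,J)|+2|w(y)|\}\le j\Big\{C_0\sqrt{k\log(ep/u)}+2C_0\sqrt p\Big\}\le\frac{j\mu k}{16}.$$
The last step uses (6.2), $\Lambda\le\mu^2k$, and (3.1). Double counting and Jensen's inequality now give
$$Z(J,s)\ge\frac{\binom uj}{\binom{p-k-s}j}\,e^{-j\Lambda/16}Z(J,u)\ge\Big(\frac u{ep}\Big)^je^{-j\Lambda/16}Z(J,u).$$

Combine the two comparisons and sum over $J$ using (6.2). For large $C$, this gives $\pi_m(|K\setminus S|=j)\le e^{-j\Lambda/4}$. Sum over $j>r$ and use (6.1). ∎

**Assumptions (A2) and (A3).** For $S,S'\in G_m$, the set $D=S\triangle S'$ satisfies $|D\cap K|\le2r_m$ and $|D|\le6t_m$. Hence
$$\beta_m\|Y_D\|\le2\beta_m\mu r_m+6^{1/4}c_0C_0\le\tfrac14.$$
Lemmas 6.3 and 6.5 give (A2) with $\eta=2e^{-N/128}$. Assumption (A3) holds because the last level is a single point.

**Assumption (A1).** For $|S|=m$ and $v\notin S$, put $\Delta=\beta_{m+1}-\beta_m$ and
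$$\psi(S,v)=\beta_{m+1}e(S\cup\{v\})-\beta_me(S)=\beta_{m+1}\sum_{u\in S}Y_{uv}+\Delta\,e(S).\tag{6.3}$$
Then $R_{m,m+1}=e^{\psi-\psi_0}$, where $e^{\psi_0}$ is the mean of $e^\psi$ for $S\sim\pi_m$ and uniform $v\notin S$. Note that $|\Delta|\le\beta_m/t_m$. We also have
$$\Big|\sum_{u\in S}Y_{uv}\Big|\le\mu k+\sqrt m\,\|W_{S\cup\{v\}}\|,\qquad|e(S)|\le\frac{\mu k^2+m\|W_S\|}2.$$

In cases (a) and (b), $t_m\ge m/2$, so $|\psi|\le2\beta_mk+\sqrt p+1\le2N/C$. In case (c), $\beta_m\le p^{-1/2+o(1)}$, $\Lambda_m=O(\log p)$, and $t_m=p^{1-o(1)}$. Thus $|\psi|\le p^{1/2+o(1)}\le2N/C$.

Hence (A1) holds with $B=4N/C\le p$, and $e^B\eta\le e^{-N/200}$ for large $C$ and $p$. We also obtain $|\log\{\theta^*(m+1)/\theta^*(m)\}|\le B+\log p$.

**The overlap.** The constants in $O(\cdot)$ below are absolute. Suppose that $|S|=m$ and $|K\setminus S|\le r_{m+1}$. Then $|S\triangle K|\le6t_m$. Expanding the quadratic form around $\mathbf 1_K$ and using Lemma 6.4,
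$$|\Delta|\,|e(S)-e(K)|\le\frac{\Lambda_mr_{m+1}}{t_m}+O\big(\beta_m\sqrt{k\log p}+1\big)=O(\log p).\tag{6.4}$$
Here the first term is at most $\min(k/t_m,2\Lambda_m)$. This is at most one in cases (a) and (b), and $O(\log p)$ in case (c).

Let $S\in G_m$, and let $D$ be the smaller of $S$ and $S^c$. Since $w(S,S^c)=w(D,[p])-2w(D)$, the mean of $\sum_{u\in S}Y_{uv}$ over $v\notin S$ is at least $-O(\sqrt{m\log p})$. By (6.1), $\beta_m^2m=O(\log p)$. Using (6.3) and (6.4), some addition therefore has
$$\psi\ge\Delta\,e(K)-O(\log p).$$

Next let $S'\in G_{m+1}$, and put $y=S'\setminus K$ and $J=K\setminus S'$. Then $|y|>|J|$ and $|y\cup J|\le3t_{m+1}$. The mean of $\sum_{u\in S'}Y_{uv}$ over $v\in y$ is at most $C_0\sqrt{k\log(ep)}+2\|W_{y\cup J}\|$. Hence some deletion has
$$\psi\le\Delta\,e(K)+O(\log p).$$

Each of these two events has probability at least $1/(2p)$ for the corresponding proposal made from stationarity. The mean of $\min(1,e^{\psi-\psi_0})$ over additions equals the mean of $\min(1,e^{\psi_0-\psi})$ over deletions. Use the first expression if $\psi_0\le\Delta\,e(K)$, and the second otherwise. This gives $\alpha\ge p^{-a_1}$ and proves part (i).

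**Part (ii).** Apply Theorem 4.1 with $\varepsilon=\delta=1/p$, $T=\lfloor\exp(p^{1/4})\rfloor$, and $a=2a_1+6$. Here $d\le p$, $b+\lambda\le4p$, and $Te^B\eta=o(1)$. The assertion about the weights follows.

In the stated range, each level has been visited at least $p^{a+4}-M$ times, where $M\le20p^{a+2}$. At most $M+1$ of these visits precede $\tau$. In the equilibrated process, the later visits to level $m$ give independent draws from $\pi_m$. Hoeffding's inequality and Theorem 4.1(ii) give the assertion about frequencies. ∎

### 6.4. Proof of Corollary 4.1

The standard ladder has $\Lambda_*\le\Lambda_k\le\mu^2k$. Thus either $\beta_k=\mu$, or $\Lambda_k\ge10^3\log p$. In the first case, $\pi_k$ is the posterior of Example 1. The second case always applies in Example 2, and whenever $k\le p/\log^4p$.

Suppose then that $\mu^2k\ge10^3\log p$. For a $k$-set $S$ with $|K\setminus S|=j\ge1$, the difference $e(K)-e(S)$ has mean at least $\mu j(k-1)/2$ and involves at most $2jk$ noise entries. Hence
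$$\Pr\{e(K)-e(S)<\mu jk/4\}\le e^{-\mu^2jk/100}\le p^{-10j}.$$
There are at most $p^{2j}$ such sets, so with high probability none of these events occurs.

On that event, $K$ is the unique maximizer of $e$ among $k$-sets. It has probability $1-o(1)$ under $\exp\{\beta e(S)\}$ whenever $\beta\mu k\ge10^3\log p$. This covers $\pi_k$ and both posteriors. The same argument gives $\pi_k(K)=1-o(1)$ for ladders of type (b). ∎

### 6.5. Proof of Theorem 4.3

Here the standard ladder has $L=k$. For both ladders, $\beta_m$ therefore equals a constant $\beta$ on $k\le m\le2k$, and $\ell=\lfloor1/(\beta\mu)\rfloor$. Up to rounding, $\ell$ is $k(k/p)^{1/4}/C$ for the first ladder and $k/(C\log p)$ for the second. In both cases, (6.1) gives
$$k^2/p+\beta^2k^2+\log p=o(\ell),\qquad\ell=o(k).$$
Write $h(S)=e^{\beta e(S)}$ and $Z_m=\sum_{|S|=m}h(S)$.

*A constraint on the weights.* Apply Jensen's inequality over the $m$-sets containing $K$. The average of $w(S)-w(K)$ over these sets is sub-Gaussian with variance parameter at most $2k^2$. With high probability,
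$$Z_m\ge\binom{p-k}{m-k}h(K)\,e^{-o(\ell)},\qquad k\le m\le2k.$$
If (i) fails, then $Z_m/\theta(m)\le e^\ell h(K)/\theta(k)$. It follows that
$$\frac{\theta(k)}{\theta(m)}\le\frac{e^{\ell+o(\ell)}}{\binom{p-k}{m-k}}=e^{\ell+o(\ell)}\frac{\binom pk}{\binom pm\binom mk}.\tag{6.5}$$

*A barrier.* For $k\le m<2k$, let $\partial_m$ consist of the $m$-sets with $|S\cap K|=\ell$. Let $\partial_{2k}$ consist of the $2k$-sets with $|S\cap K|\le\ell$. A jump or swap changes the size and the overlap by at most one. Any path to $K$ from a $k$-set of overlap below $\ell$ therefore meets $\partial=\bigcup_m\partial_m$.

Put $f_m=|\partial_m|/\binom pm$. For $m<2k$, we have $f_m\le\{2ek^2/(p\ell)\}^\ell\le e^{-10\ell}$. Also $\binom{2k}k\ge e^{10\ell}$. Thus $f_m/\binom mk\le e^{-10\ell}$ for every $m\in[k,2k]$.

On $\partial$, the signal contributes at most $\beta\mu\ell^2/2\le\ell/2$ to $\log h$, and $\mathrm Ee^{\beta w(S)}\le e^{\beta^2k^2}$. By Markov's inequality, with high probability,
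$$\sum_{S\in\partial_m}h(S)\le\binom pmf_m\,e^{\ell/2+o(\ell)}\qquad\text{for all }k\le m\le2k.$$
Neither of the two events used so far depends on $\theta$. Combining with (6.5),
$$\frac{\theta(k)}{\binom pk}\sum_{S\in\partial}\frac{h(S)}{\theta(|S|)}\le e^{-8\ell}.\tag{6.6}$$

*The initial law.* Let $U$ consist of the $k$-sets with $|S\cap K|<\ell$ and $h(S)\ge e^{-\ell}$. The mean overlap of a uniform $k$-set is $k^2/p=o(\ell)$, and $\beta w(S)$ has variance $o(\ell)$. With high probability, $U$ therefore contains a fraction $1-o(1)$ of the $k$-sets.

The part of the uniform law supported on $U$ is dominated by the measure
$$S\longmapsto\frac{e^\ell\,\theta(k)}{\binom pk}\cdot\frac{h_{|S|}(S)}{\theta(|S|)}.$$
Every jump and every swap of the frozen sampler preserves this measure. By (6.6), the probability of starting in $U$ and being in $\partial$ after any given move is at most $e^{-7\ell}$. A union bound over $e^\ell$ moves proves (ii).

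Finally, Section 6.4 gives $\pi_{\theta^*}(K)\ge1/(2p)>e^{-\ell}$, so (ii) holds for $\theta^*$. ∎
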